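# Optimal Mean Estimation for Multivariate Laplace Noise Against Oblivious Adversaries

Claude

*Autonomous unpublished manuscript*

**Keywords:** robust mean estimation, mean-shift contamination, minimax rate, list decoding

## Abstract

We determine the optimal error for estimating the mean of the $d$-dimensional elliptical Laplace distribution with identity covariance, when an adversary moves an $\alpha$ fraction of the $n$ points before the noise is added. Given $\alpha$, our algorithm attains this error up to a constant factor in $O(nd)$ time, with any fixed success probability.

For fixed $0<\alpha<1/2$ and small $\varepsilon$, the number of samples needed for $\ell_2$ error $\varepsilon$ is $\Theta(d/(\varepsilon^2\log d))$ when $d\ge3$. It is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ when $d=2$, and $\Theta(\varepsilon^{-3})$ when $d=1$. The best earlier bounds were $\widetilde O(d^2/\varepsilon^4)$ samples in polynomial time and $\widetilde O(d/\varepsilon^4)$ samples in exponential time.

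Our upper and lower bounds also match in their dependence on $\alpha$, and they extend to a majority of outliers. They hold for lists of any fixed size $k\geq 1$, provided that the inlier fraction exceeds $1/(k+1)$ by a large enough multiple of $1/\sqrt n$.

# Chapter 1. Introduction

## 1.1 Background

In Huber's contamination model [Hub64], an $\alpha$ fraction of the data is arbitrary. Even with unlimited data, a Gaussian or Laplace mean can then be estimated only to within $\Omega(\alpha)$ [DKK+18; Li23]. Li [Li23] studied a weaker adversary, who has to commit to the outliers before the noise is drawn. We consider this adversary with the Laplace noise of [Li23].

**Definition 1.** *The distribution $\mathrm{Laplace}(0,I_d)$ is the law of $\xi=\sqrt W g$, where $W\sim\mathrm{Exp}(1)$ and $g\sim\mathcal N(0,I_d)$ are independent [KKP01]. It has identity covariance and characteristic function $1/(1+\|t\|^2/2)$.*

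**Definition 2.** *In the noise-oblivious model, an adversary fixes $\theta_1,\dots,\theta_n\in\mathbb R^d$, of which at most $\alpha n$ differ from the unknown mean $\mu$. The algorithm receives $X_i=\theta_i+\xi_i$, where the $\xi_i$ are i.i.d. from $\mathrm{Laplace}(0,I_d)$. Samples with $\theta_i=\mu$ are called inliers.*

The model is also known as mean-shift contamination. For sufficiently small constant $\alpha$, the main theorem of [Li23] achieves error $\varepsilon$ with $2^{O(d/\varepsilon^2)}$ samples for Gaussian noise. For Laplace noise it uses $\widetilde O(d^2/\varepsilon^4)$ samples and $\widetilde O(d^3/\varepsilon^4)$ time. Li also asked for an extension to the list-decodable setting.

The Gaussian case is now well understood. Kotekal and Gao [KG25] found the one-dimensional minimax rate for all $\alpha<1/2$. Diakonikolas, Iakovidis, Kane, and Pittas [DIKP25] gave an efficient algorithm with $\widetilde O(d/\varepsilon^{2+o(1)}+2^{O(1/\varepsilon^2)})$ samples.

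The Laplace case has remained open. Kalavasis, Kothari, Li, and Zampetakis [KKLZ26] obtain $\mathrm{poly}(d/\varepsilon)$ samples and time from a high-dimensional sparse Fourier transform. Diakonikolas, Iakovidis, Kane, and Liu [DIKL26] treat general noise by searching an exponentially large cover. For Laplace noise and constant $\alpha$, they report an upper bound of $\widetilde O(d/\varepsilon^4)$ samples and a one-dimensional lower bound of $\Omega(\varepsilon^{-1/2})$. It is therefore natural to ask what the true rate is, and whether a fast algorithm attains it.

## 1.2 Our Results and Techniques

We answer both questions. An estimator may output a list of $k$ points, and $k=1$ is ordinary estimation. Write

$$\gamma=1-\alpha-\frac1{k+1},\qquad \bar\alpha=\max\{\alpha,n^{-1/2}\},$$

and define $\varepsilon_*$ by the following table, with $d/0=\infty$.

| | $0\le\alpha\le1/4$ | $1/4<\alpha<k/(k+1)$ |
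|---|---|---|
| $d=1$ | $(\bar\alpha/n)^{1/3}$ | $(n\gamma^2)^{-1/3}$ |
| $d=2$ | $\left(n\log\dfrac{\log(en)}{\log(en\bar\alpha^2)}\right)^{-1/2}$ | $\sqrt{\dfrac{\log(en\gamma^2)}{n\gamma^2}}$ |
| $d\ge3$ | $\sqrt{\dfrac{d}{n\log\min\{n,d/\alpha\}}}$ | $\sqrt{\dfrac{d}{n\log\min\{n,d\}}}+\dfrac1{\gamma\sqrt n}$ |

**Theorem 1.1.** *Fix an integer $k\ge1$ and $\delta\in(0,1)$. There are constants $C=C(k,\delta)$ and $c=c(k)>0$ such that the following hold in the noise-oblivious model with Laplace noise, for every $d\ge1$ and $\alpha\ge0$ with $\gamma\ge C/\sqrt n$.*

1. *There is an algorithm that, given $\alpha$, runs in $O_{k,\delta}(nd)$ time and outputs at most $k$ points. With probability at least $1-\delta$, one of them is within $C\varepsilon_*$ of $\mu$.*
2. *For every estimator that outputs at most $k$ points, there is a choice of $\mu$ and the $\theta_i$ under which, with probability at least $1/(2k+2)$, all these points are at distance at least $c\varepsilon_*$ from $\mu$.*

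The condition on $\gamma$ excludes only a range where the error cannot tend to zero. Indeed, $\varepsilon_*=\Omega(1)$ when $\gamma=C/\sqrt n$, and the problem only gets harder as $\alpha$ grows. No bound on $\|\mu\|$ is needed. The theorem concerns the Laplace part of Li's theorem; we do not improve the Gaussian part.

The main contribution is the multivariate case. For $d\ge3$ and fixed $\alpha<1/2$, our error on corrupted data is of smaller order, as $n,d\to\infty$, than the error $\sqrt{d/n}$ of the sample mean on clean data. If also $d\ge n^{\Omega(1)}$, the corruption costs only a constant factor over the best estimator for clean data.

**The algorithm.** The earlier algorithms examine the data along one direction at a time. We use instead the fact that all coordinates of a sample share the variance $W$. About $ns$ samples have $W\le s$, and these lie within about $\sqrt{ds}$ of their means.

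The operator $1-\frac12\Delta$ inverts Laplace noise exactly. Applying it to a radial bump function lets us count the means $\theta_i$ in a small ball. For $d\ge3$, a coarse-to-fine search with these counts reaches error $O(\sqrt{d/n})$.

Two further steps gain the logarithm. First, the span of the few samples nearest to our estimate contains an inverse-variance weighted average of inliers. We cannot compute this average, but we can solve the problem again inside the span, which gains $\log d$. Second, a correction that combines many radii gains $\log(1/\alpha)$.

**The lower bound.** The exponential distribution is memoryless, so an inlier with $W>s$ looks exactly like a Laplace sample whose mean was perturbed by $\mathcal N(0,sI_d)$. The adversary can add outliers that make this whole part of the distribution independent of $\mu$. Only the samples with $W\le s$ remain informative.

**Earlier ideas that we use.** Inverting Laplace noise by differentiation is classical [SC90; HT03], as is faster-than-$\sqrt n$ estimation for singular densities [IH81]. Low-variance samples and the benefit of dimension are central to heteroskedastic mean estimation [CDKL14; CV24], and iterative localization is used there in [DKLP25]. Passing to a data-dependent subspace is the strategy of [DIKP25], with a different construction of the subspace. Pruning a list by low-dimensional tests appears in [DKK20; DKLP25]. Our lower bound adapts the device of corrupting several densities into their pointwise maximum [CGR18; DKK+18].

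# Chapter 2. Preliminaries

## 2.1 Notations

Norms are Euclidean and logarithms are natural. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$ and $\delta$. The hypothesis of Theorem 1.1 lets us assume that $n$ and $n\gamma^2$ exceed any such constant. Running time counts real arithmetic operations, including roots, logarithms, rounding, and drawing a random index.

Three functions capture the dependence on the dimension. For $0<s\le1$ and $m\ge1$, let

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\lambda(s)$ | $s^{-1/2}$ | $\log(e/s)$ | $1$ |
| $\sigma(m)$ | $m^{-2/3}$ | $\log(em)/m$ | $1/m$ |

Set $\lambda(s)=1$ for $s>1$, and let $v(s)=\lambda(s)/\min\{s,1\}$. The next fact follows from $1+\log x\le2\sqrt x$ and $\log x\le x/2$ for $x\ge1$.

**Fact 2.1.**

1. *For $0<s\le t$, we have $\lambda(t)\le\lambda(s)\le2\sqrt{t/s}\,\lambda(t)$. For $s\le1$, we have $s\lambda(s)\le1$.*
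2. *For $m\ge1$, we have $1/m\le\sigma(m)\le1$ and $1/m\le\sigma(m)/\lambda(\sigma(m))\le2/m$. Hence $v(A\sigma(m))\le\max\{1,m/A\}$ for $A\ge1$.*

We also write

$$\mathcal I(a,a')=\int_a^{a'}\frac{dt}{t\lambda(t)},\qquad b=\frac1{n\bar\alpha^2},\qquad K=\mathcal I(1/n,b).$$

When $d=2$ and $\alpha\le1/4$, direct integration gives $\varepsilon_*^2=1/(nK)$.

## 2.2 The Laplace Distribution

Let $\varphi_w$ be the density of $\mathcal N(0,wI_d)$. Define

$$f_s=\int_0^s\varphi_w\,e^{-w}\,dw,\qquad f=f_\infty,$$

so that $f$ is the density of $\xi$. Projecting $\xi$ onto a $D$-dimensional subspace gives $\mathrm{Laplace}(0,I_D)$. For $0<\|x\|\le1$,

$$f(x)\gtrsim1\quad(d=1),\qquad f(x)\gtrsim\lambda(\|x\|^2)\quad(d=2).\tag{1}$$

The first bound holds since $f(x)=e^{-\sqrt2|x|}/\sqrt2$. For the second, restrict the integral to $\|x\|^2/e\le w\le1$.

**Lemma 2.2.** *For all $y\in\mathbb R^d$ and $s>0$, we have $\Pr[\|y+\xi\|^2\le ds]\le9s\lambda(s)$. For $s\le1$, we have $\Pr[\|\xi\|^2\le ds]\gtrsim s\lambda(s)$.*

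*Proof.* We may assume $s\le1$. A Gaussian integral gives $\mathbb E\exp(-\|y+\sqrt w g\|^2/(ds))\le(1+2w/(ds))^{-d/2}$. By Markov's inequality, the first probability is at most

$$e\int_0^\infty\Big(1+\frac{2w}{ds}\Big)^{-d/2}e^{-w}\,dw.$$

The integral is at most $\sqrt{\pi s/2}$ for $d=1$, at most $s\log(1+1/s)+s/e$ for $d=2$, and at most $ds/(d-2)$ for $d\ge3$. Each of these is at most $3s\lambda(s)$.

For $d\le2$, the lower bound follows by integrating (1) over $\|x\|^2\le s$. For $d\ge3$, the probability is at least $\Pr[W\le s/2]\Pr[\|g\|^2\le2d]\ge s/8$. □

## 2.3 Deconvolution

Let $\mathcal A=1-\frac12\Delta$, where $\Delta$ is the Laplacian. It acts coordinatewise on vector-valued functions.

**Fact 2.3.** *If $\psi$ is $C^2$ with compact support, then $\mathbb E[(\mathcal A\psi)(y+\xi)]=\psi(y)$ for every $y$.*

Indeed, both sides are continuous and integrable in $y$. On the Fourier side, $\mathcal A$ multiplies by $1+\|t\|^2/2$, and averaging over $\xi$ divides by the same factor.

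Fix a piecewise polynomial $C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let $B_h(x)=\chi(\|x\|^2/h^2)$.

**Lemma 2.4.** *Let $h^2=ds$. The function $\Delta(xB_h)$ vanishes outside $\{h<\|x\|<2h\}$. For every $y$,*

$$\mathbb E\big[(\mathcal AB_h)(y+\xi)^2\big]\lesssim v(s),\qquad \mathbb E\big\|\Delta(xB_h)(y+\xi)\big\|^2\lesssim d\lambda(s).$$

*Proof.* We compute

$$\Delta B_h=\frac{2d}{h^2}\chi'+\frac{4\|x\|^2}{h^4}\chi'',\qquad \Delta(xB_h)=x\Big(\Delta B_h+\frac4{h^2}\chi'\Big).$$

Both vanish outside the annulus. Also $|\mathcal AB_h|\lesssim1+1/s$ and $\|\Delta(xB_h)\|^2\lesssim d/s$. By Lemma 2.2, the event $\|y+\xi\|<2h$ has probability at most $\min\{1,36s\lambda(s)\}$. Multiplying gives both bounds. □

## 2.4 Blocks of Samples

A *block* is a family of samples $\theta_i+\xi_i$ with fixed means and independent Laplace noise. Its *inlier fraction* is the fraction of its means that equal $\mu$. We form smaller blocks by splitting a block at random and conditioning on the split.

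**Fact 2.5** ([Hoe63]). *If a block has inlier fraction $p$, then a uniformly random subset of size $m$ has inlier fraction at least $p-\eta$, except with probability $e^{-2m\eta^2}$.*

# Chapter 3. Algorithm for Robust Mean Estimation

Throughout this chapter, $\beta=1/(k+1)$ and $\ell=4(k+1)$. The *error* of a list is the distance from $\mu$ to its nearest point. Each step uses fresh samples and is analyzed conditionally on the earlier steps.

## 3.1 Pruning a List

**Lemma 3.1.** *Let $h^2=ds$, let $t\ge1$ be an integer, and let $\eta,\delta'\in(0,1)$. Suppose we are given a list of at most $Q$ points with error at most $h$, and a block of size $m$ with inlier fraction at least $\frac1{t+1}+\eta$. Suppose $m\ge C_0Qv(s)/(\eta^2\delta')$ for a large absolute constant $C_0$. Then in $O(Qmd)$ time we can find a sublist of at most $t$ points that has error at most $5h$ with probability at least $1-\delta'$.*

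*Proof.* Give each candidate $u$ the score $\frac1m\sum_i(\mathcal AB_h)(X_i-u)$. By Fact 2.3, its expectation is $\frac1m\sum_iB_h(\theta_i-u)$. By Lemma 2.4 and Chebyshev's inequality, with probability at least $1-\delta'$ every score differs from its expectation by less than $\eta/2$. Assume this event.

Keep the candidates with score at least $\frac1{t+1}+\frac\eta2$. A candidate within $h$ of $\mu$ is kept. For every kept candidate, the open ball of radius $2h$ around it contains more than a $1/(t+1)$ fraction of the means.

Greedily choose a maximal set of kept candidates at pairwise distance at least $4h$. Their balls are disjoint, so there are at most $t$ of them. By maximality, one is within $4h+h$ of $\mu$. If the event fails and the set is too large, we truncate it. □

## 3.2 Preprocessing

**Lemma 3.2.** *Let $s\le1$. Suppose a block has inlier fraction at least $\beta$, and its size is at least a large constant times $v(s)$. Then we can compute a list of at most $\ell$ points that has error at most $5\sqrt{ds}$ with probability at least $1-\delta$. The algorithm reads $O(v(s))$ samples and takes $O(d\,v(s))$ time.*

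*Proof.* Let $s_j=4^{j-1}s$ and $h_j=\sqrt{ds_j}$, and let $J$ be the largest index with $s_J\le1$. For $j=J,J-1,\dots,1$ we build a list $\mathcal L_j$ of size at most $\ell$ and error at most $5h_j$.

Round $j$ uses two batches. All batches are disjoint random subsets of the block. Their sizes are

$$m_j=\Big\lceil\frac{C_1j}{s_j\lambda(s_j)}\Big\rceil,\qquad m_j'=\lceil C_3j^5v(s_j)\rceil,$$

where $C_1,C_2,C_3$ are large constants chosen in this order. The round has two steps.

1. Take as candidates the samples of the first batch that lie within $11h_j$ of $\mathcal L_{j+1}$. If $j=J$, take the whole batch. Abort if there are more than $Q_j=C_2j^3$ candidates.
2. Apply Lemma 3.1 to the candidates and the second batch, with $h=h_j$, $t=\ell$ and $\eta=1/\ell$. Call the result $\mathcal L_j$.

Let $\delta_j=\delta/(10j^2)$, and suppose the earlier rounds succeeded. Both batches have size at least $\min\{C_1,C_3\}j$. By Fact 2.5, each has inlier fraction at least $\beta/2\ge\frac1{\ell+1}+\frac1\ell$, except with probability $\delta_j$.

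By Lemma 2.2, the first batch then contains an inlier within $h_j$ of $\mu$, except with probability $e^{-\Omega(C_1j)}\le\delta_j$. Since $\mathcal L_{j+1}$ has error at most $5h_{j+1}=10h_j$, this inlier is a candidate.

For $j<J$, Lemma 2.2 bounds the expected number of candidates by $\ell m_j\cdot9\cdot121\,s_j\lambda(s_j)\lesssim j$. For $j=J$, the number is $m_J\lesssim J$, because $s_J>1/4$. By Markov's inequality we abort with probability at most $\delta_j$. Finally, the choice of $m'_j$ makes Lemma 3.1 fail with probability at most $\delta_j$.

The total failure probability is at most $5\sum_j\delta_j<\delta$. Since $m_j\lesssim m_j'$ and $v(s_j)\le4^{1-j}v(s)$, we read $O(\sum_jj^54^{-j}v(s))=O(v(s))$ samples. The time is $O(d\sum_jj^84^{-j}v(s))=O(d\,v(s))$. □

Taking $s=A\sigma(n)$ for a large constant $A$, Fact 2.1 shows that a block of size $\lfloor n/5\rfloor$ gives error $O(\sqrt{d\sigma(n)})$. For $d\ge3$ this is already $O(\sqrt{d/n})$.

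## 3.3 High-Dimensional Case

**Lemma 3.3.** *Let $d\ge3$ and $N=\min\{n,d\}$. Suppose we are given a list $\mathcal L$ of at most $\ell$ points with error at most $\sqrt{Ad/n}$, for a known constant $A$. Suppose we also have two blocks of size $m=\lfloor n/5\rfloor$ with inlier fraction at least $\beta$. Then in $O(nd)$ time we can compute a list of at most $\ell$ points that has error $O(\sqrt{d/(n\log N)})$ with probability at least $1-\delta$.*

*Proof.* If $N$ is below a large constant, return $\mathcal L$. Otherwise let

$$M=N^{1/4},\qquad R=\big(\sqrt A+\sqrt{2M}\big)\sqrt{d/n}.$$

*Finding a subspace.* Select the samples of the first block that lie within $R$ of $\mathcal L$. By Lemma 2.2, their expected number is at most $9\ell mR^2/d\lesssim M$. Let $D$ be a large constant times $M$, rounded up, so that $3\le D\le\min\{n,d\}$. With probability at least $1-\delta/4$, at most $D$ samples are selected; otherwise we abort. Let $V$ be a $D$-dimensional linear subspace containing them.

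*The subspace nearly contains $\mu$.* For each inlier $X_i=\mu+\sqrt{W_i}\,g_i$ of the first block, define

$$\omega_i=\frac1{W_i}\,\mathbf 1\Big[\frac1n\le W_i\le\frac Mn,\ \|g_i\|^2\le2d\Big].$$

These weights are used only in the analysis. If $\omega_i>0$, then $\|\xi_i\|\le\sqrt{2dM/n}$, so $X_i$ is selected. Hence $\nu=\sum_i\omega_iX_i/\sum_i\omega_i$ lies in $V$.

We have $\mathbb E\omega_i\ge\frac1{2e}\log M$ and $\mathbb E\omega_i^2\le\int_{1/n}^\infty w^{-2}dw=n$. So $\sum_i\omega_i$ has mean $\gtrsim n\log M$ and variance at most $n^2$. Since $M$ is large, Chebyshev's inequality gives $\sum_i\omega_i\gtrsim n\log M$ with probability at least $1-\delta/4$.

The vectors $\omega_i\xi_i$ are independent and symmetric, with $\mathbb E\|\omega_i\xi_i\|^2\le d\log M$. So $\|\sum_i\omega_i\xi_i\|^2\lesssim nd\log M$ with probability at least $1-\delta/4$. Dividing,

$$\operatorname{dist}(\mu,V)^2\le\|\nu-\mu\|^2\lesssim\frac d{n\log N}.$$

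*Estimating inside the subspace.* The projection of the second block onto $V$ is a $D$-dimensional block with true mean $P_V\mu$. Apply Lemma 3.2 to it with $s=D/n$ and failure probability $\delta/4$. This is allowed because $v(s)=n/D$ and $D$ is large. The resulting list contains a point whose squared distance to $P_V\mu$ is at most

$$\frac{25D^2}n\lesssim\frac{\sqrt N}n\lesssim\frac d{n\log N}.$$

Together with the bound on $\operatorname{dist}(\mu,V)$, this gives the stated error.

An orthonormal basis of $V$ costs $O(D^2d)=O(nd)$ time. Lemma 3.2 reads only $O(n/D)$ samples, and projecting each of them costs $O(Dd)$. □

## 3.4 Few-Outlier Case

**Lemma 3.4.** *Let $\alpha\le1/4$. Suppose we are given $u$ with $\|u-\mu\|^2\le Ad\sigma(n)$, for a known constant $A\ge2$. Suppose we also have a block of size $m=\lfloor n/5\rfloor$ with outlier fraction at most $6\alpha$. Then in $O(nd)$ time we can compute $\hat\mu$ such that, with probability at least $1-\delta$,*

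$$\|\hat\mu-\mu\|\lesssim\varepsilon_*\quad(d\le2),\qquad \|\hat\mu-\mu\|\lesssim\sqrt{\frac d{n\log(1/\bar\alpha)}}\quad(d\ge3).$$

*Proof.* For $j\ge0$, let

$$s_j=4^jA\sigma(n),\qquad h_j=\sqrt{ds_j},\qquad w_j=1/\lambda(s_j).$$

The weights $w_j$ are nondecreasing and at most $1$. By Fact 2.1, $2/n\le w_0s_0\lesssim1/n$. Also $s_0\le n^{-1/2}$, since $n$ is large. Let $J\ge0$ be the largest index with

$$s_J\le1\qquad\text{and}\qquad\bar\alpha^2w_Js_J\le w_0s_0.\tag{2}$$

Define

$$S=\sum_{j=0}^Jw_j,\qquad\psi(x)=\sum_{j=0}^Jw_j\,xB_{h_j}(x),\qquad\hat\mu=u+\frac1{mS}\sum_i(\mathcal A\psi)(X_i-u).$$

Each $x$ lies in at most one of the annuli $\{h_j<\|x\|<2h_j\}$. So a table of partial sums of the $w_j$ lets us evaluate $\mathcal A\psi$ in $O(d)$ time.

*Bias.* We have $\psi(x)=Sx$ for $\|x\|\le h_0$, and $\|\psi\|\le4w_Jh_J$ everywhere. By Fact 2.3,

$$\mathbb E\hat\mu-\mu=\frac1{mS}\sum_i\big(\psi(\theta_i-u)-\psi(\mu-u)\big).$$

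Only outliers contribute to this sum. Using (2) and $w_J\le S$,

$$\|\mathbb E\hat\mu-\mu\|\le\frac{48\alpha w_Jh_J}S\le\frac{48\sqrt{dw_J\cdot w_0s_0}}S\lesssim\sqrt{\frac d{nS}}.$$

*Variance.* The functions $\Delta(xB_{h_j})$ are nonzero on disjoint sets. By Lemma 2.4, for every $y$,

$$\mathbb E\|(\mathcal A\psi)(y+\xi)\|^2\lesssim w_J^2ds_J+d\sum_{j=0}^Jw_j^2\lambda(s_j)\lesssim dS.$$

Thus $\mathbb E\|\hat\mu-\mu\|^2\lesssim d/(nS)$. By Markov's inequality, it remains to bound $S$ from below.

*The size of $S$.* We record two properties of $J$. First, $w_js_j\le2\cdot8^jw_0s_0$ by Fact 2.1, and $s_0\le\bar\alpha$. So every $j$ with $2\cdot8^j\le1/\bar\alpha$ satisfies (2), which gives

$$J+1\gtrsim\log(1/\bar\alpha).\tag{3}$$

Second, $J+1$ violates (2). So either $s_{J+1}>1$ or $s_{J+1}/\lambda(s_{J+1})>2/(n\bar\alpha^2)$. Since $s/\lambda(s)$ is increasing, Fact 2.1 gives in both cases

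$$s_{J+1}>\sigma(n\bar\alpha^2)\ge b.\tag{4}$$

For $d\ge3$, we have $S=J+1$, and (3) finishes the proof. For $d=1$, (4) gives $S\ge\sqrt{s_J}\ge\frac12(n\bar\alpha^2)^{-1/3}$, so $1/(nS)\lesssim\varepsilon_*^2$.

For $d=2$, split the integral $K=\mathcal I(1/n,b)$ at $s_0$. By (3), the part below $s_0$ is at most

$$w_0\log(nb)=2w_0\log(1/\bar\alpha)\lesssim(J+1)w_0\le S.$$

By (4), the part above $s_0$ is at most $\mathcal I(s_0,s_{J+1})\le\log4\sum_{j=0}^Jw_{j+1}\lesssim S$. Hence $S\gtrsim K$. □

## 3.5 The Full Algorithm

*Proof of Theorem 1.1, part 1.* If $\alpha\le1/4$, replace $k$ by $1$; this does not change $\varepsilon_*$, and it makes $\gamma\ge1/4$. Split the samples at random into five blocks of size $\lfloor n/5\rfloor$. By Fact 2.5, with probability at least $1-\delta/5$ every block has inlier fraction at least $\frac1{k+1}+\frac\gamma2$. Every block also has outlier fraction at most $6\alpha$. We run each lemma below with failure probability $\delta/5$.

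Apply Lemma 3.2 to the first block. If $d\ge3$, apply Lemma 3.3 to the next two. This gives a list of at most $\ell$ points with error at most a known $\varepsilon_1$, where

$$\varepsilon_1\asymp\sqrt{\sigma(n)}\quad(d\le2),\qquad\varepsilon_1\asymp\sqrt{\frac d{n\log\min\{n,d\}}}\quad(d\ge3).$$

Let $U$ be a subspace of dimension $D'=\min\{d,\ell\}$ containing the list. Then $\operatorname{dist}(\mu,U)\le\varepsilon_1$, and some list point is within $\varepsilon_1$ of $P_U\mu$. Since $\ell\ge3$, the functions $\lambda,\sigma,v$ are the same in dimensions $D'$ and $d$. Project the fourth block onto $U$, and apply Lemma 3.1 with $t=k$, $\eta=\gamma/2$ and

$$s=\max\{\varepsilon_1^2/D',\ A\sigma(n\gamma^2)\}.$$

By Fact 2.1, $v(s)\le\max\{1,n\gamma^2/A\}$, so the block is large enough when $A$ is a large constant. We obtain at most $k$ points with error $O(\varepsilon_1+\sqrt{\sigma(n\gamma^2)})$. For $\alpha>1/4$ this is $O(\varepsilon_*)$, and we stop.

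For $\alpha\le1/4$, we now have a single point $u$ with error $O(\varepsilon_1)=O(\sqrt{d\sigma(n)})$. If $d\le2$, apply Lemma 3.4 to $u$ and the fifth block. If $d\ge3$, note that

$$\log\min\{n,d/\alpha\}\le\log\min\{n,d\}+2\log(1/\bar\alpha).$$

Return $u$ if the first term on the right is the larger one, and otherwise apply Lemma 3.4. In every case the error is $O(\varepsilon_*)$ and the total time is $O(nd)$. □

# Chapter 4. Lower Bounds

In this chapter, hidden constants depend only on $k$. We write $\zeta=\frac1{10(k+1)}$, and $\delta_x$ for the point mass at $x$.

We draw the means i.i.d. from a distribution $G$, so that the samples are i.i.d. with density $f*G$. Call $G$ *valid for $\mu$* if

$$G(\{\mu\})\ge1-\zeta\alpha\qquad\text{or}\qquad G(\{\mu\})\ge1-\alpha+\gamma.$$

For a valid $G$, more than $\alpha n$ means differ from $\mu$ with probability at most $\zeta$. This follows from Markov's inequality in the first case. In the second case it follows from Chebyshev's inequality, since $n\gamma^2$ is large. So an estimator that fails with probability $p$ under a valid $G$ fails with probability at least $p-\zeta$ on some instance of Definition 2.

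## 4.1 Erasing the High-Variance Samples

**Lemma 4.1.** *Let $\mathcal M$ be a set of vectors of norm at most $R$ in a $D$-dimensional subspace. Let $\eta\in[0,1]$ and $s=16DR^2/\eta^2\in(0,\infty]$. There are $Z\ge1$, a function $q\ge0$, and distributions $G_\mu$ such that for all $\mu\in\mathcal M$,*

$$G_\mu(\{\mu\})\ge\frac1Z\ge1-\eta,\qquad f*G_\mu=\frac1Zf_s(\cdot-\mu)+q.$$

*Neither $Z$ nor $q$ depends on $\mu$.*

*Proof.* If $\eta=0$, take $G_\mu=\delta_\mu$. Otherwise let $\bar\varphi=\sup_{\mu\in\mathcal M}\varphi_s(\cdot-\mu)$, and let $P$ be the projection onto the subspace. Then $\bar\varphi(x)\le\varphi_s(x)e^{R\|Px\|/s}$. With $\tau=R/\sqrt s=\eta/(4\sqrt D)$, Gaussian concentration gives

$$1\le\int\bar\varphi\le\mathbb E\,e^{\tau\|Pg\|}\le e^{\tau\sqrt D+\tau^2/2}\le1+\eta.$$

Let $Z=1+e^{-s}(\int\bar\varphi-1)\in[1,1+\eta]$, and define the probability measure

$$G_\mu=\frac1Z\Big(\delta_\mu+e^{-s}\big(\bar\varphi(x)-\varphi_s(x-\mu)\big)\,dx\Big).$$

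Since $\varphi_{s+w}=\varphi_s*\varphi_w$, we have $f=f_s+e^{-s}f*\varphi_s$. Therefore

$$f*G_\mu=\frac1Z\big(f_s(\cdot-\mu)+e^{-s}f*\bar\varphi\big).\qquad\square$$

## 4.2 High-Dimensional Case

**Lemma 4.2.** *For $d\ge3$, part 2 of Theorem 1.1 holds with $\varepsilon_*$ replaced by $\sqrt{d/(nL)}$, where $L=\log\min\{n,d/\alpha\}$.*

*Proof.* Let $R^2=c_0d/(nL)$, with $c_0\le1$ to be chosen. Draw $\mu$ uniformly from the ball of radius $R$. Apply Lemma 4.1 to this ball with $\eta=\zeta\alpha$, so that each $G_\mu$ is valid. Since $L\ge1$, we have $ns\le16d^2/(\zeta\alpha)^2$.

A sample from $f*G_\mu$ can be generated as follows. Draw $W_i\sim\mathrm{Exp}(1)$ and a coin with heads probability $1/Z$. If $W_i\le s$ and the coin shows heads, call $i$ *informative* and output $\mu+\sqrt{W_i}\,g_i$. Otherwise draw from the density proportional to $q$.

Reveal all the $W_i$ and coins to the estimator. They are independent of $\mu$. Let $\Lambda$ be the sum of $1/W_i$ over the informative $i$.

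With probability at least $19/20$, every $W_i$ exceeds $1/(20n)$. Moreover,

$$\mathbb E\Big[\frac1W\,\mathbf 1\Big[\frac1{20n}<W\le s\Big]\Big]\le1+\max\{0,\log(20n\min\{s,1\})\}\le C'L,$$

where $C'\ge1$ does not depend on $c_0$. By Markov's inequality, $\Lambda\le20C'nL$ with probability at least $9/10$. Choose $c_0=1/(20C')$, so that $\Lambda R^2\le d$ on this event.

Condition on revealed values in this event. Let $P_\mu$ be the conditional law of the samples. The ratio $dP_\mu/dP_0$ has second moment $e^{\Lambda\|\mu\|^2}\le e^d$ under $P_0$.

Let $\varepsilon=R/(100ek)$. If the samples are drawn from $P_0$ independently of $\mu$, then $k$ balls of radius $\varepsilon$ contain $\mu$ with probability at most $k(\varepsilon/R)^d$. By Cauchy–Schwarz, the true probability of success is at most

$$\sqrt{e^dk(\varepsilon/R)^d}\le1/10.$$

So the estimator fails with probability at least $0.81$, and $0.81-\zeta\ge1/(2k+2)$. □

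## 4.3 One- and Two-Dimensional Cases

The remaining bounds use the $k+1$ hypotheses $\mu_j=jre_1$, for $j=0,\dots,k$. For densities $p,p'$, recall that

$$H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\le\int\frac{(p-p')^2}{p+p'},$$

and that their $n$-fold products are within $\sqrt n\,H(p,p')$ in total variation.

**Lemma 4.3.** *Suppose $G_j$ is valid for $\mu_j$, and $nH^2(f*G_j,f*G_{j+1})\le(\zeta/k)^2$ for all $j<k$. Then on some instance, any list of $k$ points has error at least $r/2$ with probability at least $1/(2k+2)$.*

*Proof.* Any $k$ points leave some $\mu_j$ at distance at least $r/2$. So under $G_0$, some fixed $\mu_j$ is missed with probability at least $1/(k+1)$. Passing from $G_0$ to $G_j$ changes this probability by at most $\zeta$. Passing to an instance of Definition 2 costs another $\zeta$. □

We control the Hellinger distances through

$$T(r,s)=\int\frac{\big(f_s(x)-f_s(x-re_1)\big)^2}{f(x)+f(x-re_1)}\,dx.$$

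**Lemma 4.4.** *Let $0<r\le1$ and $r^2\le s\le\infty$, and put $\bar s=\min\{s,1\}$. Then $T(r,s)\le2s$ in every dimension. Moreover,*

$$T(r,s)\lesssim r^2\sqrt{\bar s}\quad(d=1),\qquad T(r,s)\lesssim r^2\Big(\mathcal I(r^2,\bar s)+\frac1{\lambda(\bar s)}\Big)\quad(d=2).$$

*Proof.* Since $f_s\le f$, the integrand is at most $f_s(x)+f_s(x-re_1)$. This gives the first bound.

Now let $d\le2$, and let $F_s$ and $F$ be the decreasing radial profiles of $f_s$ and $f$. By symmetry, it suffices to integrate over $\|x\|\le\|x-re_1\|$. There $\|x-re_1\|$ lies between $a=\|x\|$ and $a+r$, so

$$T(r,s)\lesssim\int_0^\infty\frac{(F_s(a)-F_s(a+r))^2}{F(a)}\,a^{d-1}\,da.\tag{5}$$

We have $(F_s(a)-F_s(a+r))^2\le r\int_a^{a+r}F_s'(\rho)^2d\rho$, and $a^{d-1}/F(a)$ is increasing. So the part of (5) with $a\ge a_0$ is at most

$$r^2\int_{a_0}^\infty\frac{F_s'(\rho)^2}{F(\rho)}\,\rho^{d-1}\,d\rho.\tag{6}$$

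Here $-F_s'(\rho)=\int_0^s(\rho/w)\varphi_w(\rho e_1)e^{-w}dw$. We bound this derivative in two ways.

First, Cauchy–Schwarz gives

$$\frac{F_s'(\rho)^2}{F(\rho)}\le\int_0^s\frac{\rho^2}{w^2}\,\varphi_w(\rho e_1)e^{-w}\,dw.$$

For $\rho\ge1$ we may replace $\rho^2$ by $\rho^6$. So the range $\rho\ge1$ contributes to the integral in (6) at most a constant times

$$\int_0^sw^{-2}\,\mathbb E\|\sqrt wg\|^6e^{-w}dw\lesssim\bar s^2\le1/\lambda(\bar s).$$

Second, $e^{-\rho^2/(2w)}\le e^{-\rho^2/(4s)}e^{-\rho^2/(4w)}$ for $w\le s$. Integrating over $w$ gives

$$|F_s'(\rho)|\lesssim\rho^{1-d}e^{-\rho^2/(4s)}.\tag{7}$$

For $d=1$, take $a_0=0$. By (1) and (7), the range $\rho\le1$ contributes at most a constant times $\int_0^1e^{-\rho^2/(2s)}d\rho\lesssim\sqrt{\bar s}$. Since $1/\lambda(\bar s)=\sqrt{\bar s}$, the claim follows.

For $d=2$, take $a_0=r$ and substitute $t=\rho^2$. By (1) and (7), the range $r\le\rho\le1$ contributes at most a constant times

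$$\int_{r^2}^1\frac{e^{-t/(2s)}}{t\lambda(t)}\,dt\lesssim\mathcal I(r^2,\bar s)+\frac1{\lambda(\bar s)}.$$

Here we used $1/\lambda(t)\le2\sqrt{t/s}/\lambda(s)$ on the range $t\ge s$. Finally, for $a\le r$, (7) gives $F_s(a)-F_s(a+r)\lesssim\log(1+r/a)$. This part of (5) is therefore at most a constant times

$$\frac1{\lambda(r^2)}\int_0^ra\log^2(1+r/a)\,da\lesssim\frac{r^2}{\lambda(\bar s)}.\qquad\square$$

**Lemma 4.5.** *Part 2 of Theorem 1.1 holds for $d\le2$ and $\alpha\le1/4$.*

*Proof.* Apply Lemma 4.1 to $\{\mu_0,\dots,\mu_k\}$ with $D=1$, $R=kr$ and $\eta=\zeta\alpha$. Then $s=C''r^2/\alpha^2$, where $C''=16k^2/\zeta^2$, and the distributions $G_{\mu_j}$ are valid. Since $f*G_{\mu_j}\ge f(\cdot-\mu_j)/Z$, consecutive hypotheses satisfy $H^2\le T(r,s)$.

Let $r^2=c_0\varepsilon_*^2$. By Lemma 4.3, it suffices to show that $nT(r,s)$ tends to $0$ as $c_0\to0$, uniformly in $n$ and $\alpha$.

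*Case $d=1$.* Lemma 4.4 gives $nT\lesssim nr^2\min\{1,r/\alpha\}\le c_0$.

*Case $d=2$ and $\alpha\le n^{-1/2}$.* Here $K=\mathcal I(1/n,1)\ge1$ and $r^2=c_0/(nK)$. Since $\lambda\ge1$, we have $\mathcal I(r^2,1)\le K+\log(K/c_0)$. Hence $nT\lesssim c_0\log(e/c_0)$.

*Case $d=2$ and $\alpha>n^{-1/2}$.* Put $\kappa=c_0/K$, so that $r^2=\kappa/n$ and $s=C''\kappa b$. Since $b/4\ge1/n$,

$$K\ge\mathcal I(b/4,b)\ge\frac1{4\lambda(b)}.$$

For $c_0\le1/4$, this gives $\kappa\le\lambda(b)$, and in particular $r\le1$. For $t\le b$ we then have

$$\lambda(\kappa t)\ge\lambda(t)-\log\lambda(t)\ge\lambda(t)/2.$$

It follows that $\mathcal I(\kappa/n,\kappa b)\le2K$. By Fact 2.1,

$$\mathcal I(\kappa b,s)+\frac1{\lambda(s)}\lesssim\frac1{\lambda(\kappa b)}\le\frac2{\lambda(b)}\lesssim K.$$

Lemma 4.4 now gives $nT\lesssim\kappa K=c_0$. □

## 4.4 Near the Breakdown Point

**Lemma 4.6.** *If $\gamma\le1/16$, then in every dimension part 2 of Theorem 1.1 holds with $\varepsilon_*$ replaced by $\sqrt{\sigma(n\gamma^2)}$.*

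*Proof.* Let $r^2=c_0\sigma(n\gamma^2)$ with $c_0\le1$. Apply Lemma 4.1 to $\{\mu_0,\dots,\mu_k\}$ with $D=1$, $R=kr$ and $\eta=1/4$, so that $s=256k^2r^2$. With $\tau=8\gamma\le1/2$, define

$$\widetilde G_j=\frac{1-\tau}{k+1}\sum_{i=0}^k\delta_{\mu_i}+\tau G_{\mu_j}.$$

Its mass at $\mu_j$ is at least

$$\frac{1-\tau}{k+1}+\frac{3\tau}4\ge\frac1{k+1}+2\gamma=1-\alpha+\gamma,$$

so it is valid for $\mu_j$.

Every density $f*\widetilde G_j$ is at least $\frac1{2(k+1)}\sum_if(\cdot-\mu_i)$. Consecutive densities differ by $\frac\tau Z\big(f_s(\cdot-\mu_j)-f_s(\cdot-\mu_{j+1})\big)$. Hence $H^2\le(k+1)\tau^2T(r,s)$.

Since $s\asymp r^2$, Lemma 4.4 gives $T(r,s)\lesssim r^2/\lambda(r^2)$ in every dimension. By Fact 2.1, $r^2/\lambda(r^2)\le2c_0/(n\gamma^2)$. So $nH^2\lesssim c_0$, and Lemma 4.3 applies when $c_0$ is small. □

*Proof of Theorem 1.1, part 2.* For $\alpha\le1/4$, use Lemmas 4.2 and 4.5.

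Suppose $\alpha>1/4$. Every instance with at most $n/4$ outliers is allowed, so the lower bound for $\alpha=1/4$ still holds. This bound is of order $\sqrt{\sigma(n)}$ for $d\le2$, and of order $\sqrt{d/(n\log\min\{n,d\})}$ for $d\ge3$. If $\gamma>1/16$, it is of order $\varepsilon_*$. If $\gamma\le1/16$, the larger of this bound and the bound of Lemma 4.6 is of order $\varepsilon_*$. □

# Chapter 5. Applications

List decoding recovers the heavy components of a Laplace mixture. No assumption is needed on their separation or on the other components. For a fixed minimum weight, this gives an explicit rate and linear running time. In comparison, the polynomial bounds of [KKLZ26] also allow the number of components to grow.

**Corollary 5.1.** *Fix $w,\delta\in(0,1)$ and let $d\ge3$. Suppose we are given $n\ge C(w,\delta)$ i.i.d. samples from a mixture of translates of $\mathrm{Laplace}(0,I_d)$. In $O_{w,\delta}(nd)$ time we can output at most $\lceil2/w\rceil$ points with the following property. With probability at least $1-\delta$, every component mean of weight at least $w$ is within $O_{w,\delta}\big(\sqrt{d/(n\log\min\{n,d\})}\big)$ of one of them.*

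*Proof.* There are at most $1/w$ such components. With probability at least $1-\delta/2$, each of them generates at least $3wn/4$ samples. Condition on the means, and run the algorithm with $k=\lceil2/w\rceil$, $\alpha=1-3w/4$ and failure probability $\delta w/2$. Then $\gamma\ge w/4$. Theorem 1.1 applies with each heavy mean in the role of $\mu$, and a union bound finishes the proof. □

# Chapter 6. Future Work

Our constants depend on the list size $k$ and the failure probability $\delta$, and we have not optimized this dependence. The optimal rate when $k$ grows with $n$ is open. Our algorithm also takes $\alpha$ as input, and it would be interesting to know the exact cost of not knowing it.

The fast multivariate rates come from the variance $W$ shared by all coordinates. They do not apply to noise with independent Laplace coordinates, which needs a separate analysis. Finally, the application that motivated [Li23], max-affine regression, asks for a regression analogue of Theorem 1.1.
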